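\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\varepsilon}

\title{Minimax Sup-Norm Rates for Ill-Conditioned Designs\\ in Sparse Errors-in-variables Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For sparse regression with a deterministic design observed in noise, Belloni, Rosenbaum and Tsybakov proved two estimation bounds. One involves the $\ell_2$-norm of the parameter and needs a well-conditioned design. The other holds for every design but involves the $\ell_1$-norm. We determine how far the second bound can be improved in sup-norm, for Gaussian errors with known variances. Let the design have $\ell_\infty$-sensitivity at least $\kappa$, and let the parameter be $s$-sparse with $\ell_2$-norm at most $R$ and $\ell_1$-norm at most $L$, where $1\le R\le L\le\sqrt s R$. If $s\ge4$, $s^3\le\min(p,c\,n/\log p)$ and $\kappa\le c$ for a small constant $c$, the minimax rate is
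$$\min\big\{R,\ \mu R+\mu^{3/2}\sqrt{RL}\big\},\qquad \mu=\kappa^{-1}\sqrt{(\log p)/n}.$$
It is attained in polynomial time when $R$, $L$ and $\kappa$ are known. Thus the best substitute for $L$ that is valid on all designs is $R^{2/3}L^{1/3}$. We also show that, for each $\ell_q$-loss with $q>2$, no estimator satisfies the general bound with the $\ell_1$-norm replaced by an $\ell_r$-norm, $r>1$.
\end{abstract}

\section{Introduction}

Suppose that we observe a vector $y\in\R^n$ and an $n\times p$ matrix $Z$ given by
\begin{equation}\label{model}
y=X\theta^*+\xi,\qquad Z=X+W.
\end{equation}
The design $X$ is deterministic and unknown, $\xi$ and $W$ are random errors, and the target $\theta^*\in\R^p$ has at most $s$ non-zero components. We write $|\cdot|_q$ for the $\ell_q$-norm and set
$$\eta=\sqrt{(\log p)/n}.$$
The quality of the design is measured by its $\ell_q$-sensitivity $\kappa_q$, defined in Section~\ref{sec:sens}. When $W=0$, the Dantzig selector has $\ell_q$-error $O(\eta/\kappa_q)$ on every design, whatever the size of $\theta^*$, see \cite{GT,YZ}.

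When $W\ne0$, the size of $\theta^*$ matters. The compensated MU selector of Rosenbaum and Tsybakov \cite{RT2}, which refines their earlier proposal \cite{RT1}, satisfies with high probability
\begin{equation}\label{l1}
|\hat\theta-\theta^*|_q\le C\,\frac{\eta}{\kappa_q}\,(|\theta^*|_1+1).
\end{equation}
Belloni, Rosenbaum and Tsybakov \cite{BRT} asked which norm of $\theta^*$ enters the optimal rate. Their conic programming estimator obeys \eqref{l1} on every design \cite[Theorem 2]{BRT}. If in addition $\kappa_q\ge cs^{-1/q}$ and $s\eta$ is small, it obeys
\begin{equation}\label{l2}
|\hat\theta-\theta^*|_q\le C s^{1/q}\eta\,(|\theta^*|_2+1),
\end{equation}
and this is minimax optimal up to a logarithmic factor \cite[Theorems 1 and 3]{BRT}.

The same two cases appear in later work. The estimator of \cite{BRT2} has an $\ell_2$-bound under similar restrictions and an $\ell_1$-bound without them. The pivotal estimator of \cite{BCKRT} satisfies a bound of the form
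\begin{equation}\label{hope}
|\hat\theta-\theta^*|_q\le C\,\frac{\eta}{\kappa_q}\,(|\theta^*|_2+1)
\end{equation}
when $\kappa_q$ exceeds a multiple of $s^{1-1/q}\eta$, and again reverts to \eqref{l1} otherwise. The corrected Lasso \cite{LW,RZ} tolerates larger $s$, for $q\le2$ and under restricted eigenvalue conditions. The minimax lower bounds of \cite{BRT,LiWu,LW2} keep the covariance matrix of the design fixed, and the $\ell_1$-norm does not enter them as a noise level. A cost of not knowing this covariance is found in \cite{DPR}, for a prediction problem without sparsity.

Two questions are left open by these results.

\smallskip
\noindent$\bullet$ Is the $\ell_1$-norm in \eqref{l1} a defect of the existing methods? It is natural to expect that some estimator satisfies \eqref{hope} on all designs, since the regression of $y$ on $Z$ has the error $\xi-W\theta^*$, whose variance depends only on $|\theta^*|_2$.

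\smallskip
\noindent$\bullet$ How ill-conditioned can the design be before estimation becomes impossible? For $q=\infty$ and $|\theta^*|_2\le1$, the bound \eqref{l1} gives consistency when $\kappa_\infty\gg\sqrt s\,\eta$, whereas \eqref{hope} would give it when $\kappa_\infty\gg\eta$.

\smallskip
This paper answers both questions for the sup-norm and Gaussian errors with known variances. Consider the designs with $\kappa_\infty\ge\kappa$ and the $s$-sparse vectors with $|\theta^*|_2\le R$ and $|\theta^*|_1\le L$, where $1\le R\le L\le\sqrt sR$. For $s\ge 4$, $s^3\le\min(p,c\,n/\log p)$ and $\kappa\le c$, we prove that the minimax rate is, up to constants,
\begin{equation}\label{psi}
\psi=\min\Big\{R,\ \ \frac{\eta}{\kappa}\,R+\Big(\frac{\eta}{\kappa}\Big)^{3/2}\sqrt{RL}\Big\}.
\end{equation}
In particular, \eqref{hope} is unattainable in general, even when $s$, $R$, $L$ and $\kappa$ are known. The factor $L$ in \eqref{l1} can be lowered to $R^{2/3}L^{1/3}$ and no further. For $R=1$ and $L=\sqrt s$, the threshold for consistency is $\kappa\asymp s^{1/6}\eta$.

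Sections \ref{sec:ass} and \ref{sec:sens} fix the setting. Section \ref{sec:est} gives the upper bound, which needs only $s\log p\le n$ and uses $O(\log p)$ conic programs. Section \ref{sec:low} gives the matching lower bound. It also shows that for every $q>2$ the $\ell_1$-norm is the only $\ell_r$-norm, $r\ge1$, for which \eqref{l1} can hold. The proofs are in the appendices.

\section{Assumptions on the model}\label{sec:ass}

Let $\Psi=\frac1nX^TX$ and $p\ge2$. We work under two assumptions.
{\it
\begin{itemize}
\item[(A1)] The matrix $X$ is non-random and $\max_j\Psi_{jj}\le1$.
\item[(A2)] All entries of $\xi$ and $W$ are independent, with $\xi_i\sim\mathcal N(0,\sigma^2)$ and $W_{ij}\sim\mathcal N(0,\sigma_*^2)$. The numbers $\sigma,\sigma_*>0$ are known.
\end{itemize}
}
\noindent They imply the assumptions of \cite{BRT}, so our lower bounds also hold in the subgaussian setting of that paper. As there, the columns of $X$ need not have equal norms. Our upper bound does use the Gaussian law of $W$. The distribution of $(y,Z)$ when $\theta^*=\theta$ is denoted by $\bP_{X,\theta}$, and estimators may be randomised.

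\section{Sensitivities}\label{sec:sens}

Fix $u>1$. For $J\subset\{1,\dots,p\}$, let $\Delta_J$ be the vector obtained from $\Delta$ by setting the coordinates outside $J$ to zero, and let $C_J(u)=\{\Delta:|\Delta_{J^c}|_1\le u|\Delta_J|_1\}$. The $\ell_q$-sensitivity of \cite{GT} is
$$\kappa_q=\kappa_q(s,u)=\min\big\{|\Psi\Delta|_\infty:\ |\Delta|_q=1,\ \Delta\in C_J(u),\ |J|\le s\big\}.$$
The results of \cite{BRT} use $u=1+\lambda$, where $\lambda>0$ is a tuning constant. Under (A1) we have $\kappa_\infty\le1$. On the cones, $|\Delta|_1\le(1+u)s|\Delta|_\infty$, and hence $\kappa_q\ge\{(1+u)s\}^{-1/q}\kappa_\infty$. We put
$$\mathcal X_q(\kappa)=\{X:\ \max_j\Psi_{jj}\le1,\ \kappa_q(s,u)\ge\kappa\}.$$
We write $B_0(s)$ for the set of $s$-sparse vectors and $B_r(R)$ for the $\ell_r$-ball of radius $R$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma,\sigma_*,u$ and may change between occurrences.

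\section{Estimator based on a sequence of conic programs}\label{sec:est}

The $\ell_1$-norm enters \eqref{l1} because $\hat\theta-\theta^*$ depends on $W$ and may be aligned with it. Our estimator measures this alignment on an independent noisy copy of $X$, corrects it, and repeats.

The copies come from Gaussian cloning, also called data fission \cite{LDWR,Nem}. Let $K=\lceil\log_2p\rceil$ and $\sigma_k^2=2^{k+1}\sigma_*^2$ for $k=0,\dots,K$. Since $\sum_k\sigma_*^2/\sigma_k^2\le1$, the matrix ${\rm diag}(\sigma_k^2)-\sigma_*^2\mathbf 1\mathbf 1^T$ is positive semidefinite. For each $(i,j)$, draw an independent centred Gaussian vector with this covariance and add $Z_{ij}$ to each of its components. This produces matrices $Z_k=X+W_k$, where $\xi,W_0,\dots,W_K$ are independent and $W_k$ has i.i.d.\ $\mathcal N(0,\sigma_k^2)$ entries. Set
$$\hat\Psi_k=\tfrac1nZ_k^TZ_k-\sigma_k^2I,\qquad M_k(\theta)=\tfrac1nZ_k^Ty-\hat\Psi_k\theta .$$
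There are two tuning parameters, $R$ and $\rho$. With $A$ the constant of Lemma \ref{lem:dev} in Appendix A, let
$$\eta_k=A2^k\eta,\qquad\rho_k=4^{1-k}\rho,\qquad\nu_k=\eta_k\rho_k.$$
We start from a solution $\hat\theta_0$ of
\begin{equation}\label{pilot}
\min\big\{|\theta|_1:\ |\theta|_2\le R,\ |M_0(\theta)|_\infty\le\eta_0R\big\}.
\end{equation}
For $k=1,\dots,K$, let $\hat h_k$ be a solution of
\begin{equation}\label{step}
\min\big\{|h|_1:\ |h|_2\le\rho_k,\ |\hat v_{k-1}-\hat\Psi_kh|_\infty\le23\,\nu_k\big\},
\end{equation}
where $\hat v_0=M_1(\hat\theta_0)$ and $\hat v_k=(\hat\Psi_k-\hat\Psi_{k+1})\hat h_k$ for $1\le k<K$. An infeasible program is assigned the solution $0$. The estimator is
$$\hat\theta=\hat\theta_0+\hat h_1+\dots+\hat h_K.$$
It requires $K+1$ second order cone programs, and so is computable in polynomial time.

\begin{theorem}\label{th:up}
Assume (A1)--(A2) and $s\log p\le n$. Let $\theta^*$ be $s$-sparse, $R\ge\max(1,|\theta^*|_2)$ and $\kappa_\infty>0$. There are constants $C_1$ and $C$ such that, if
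\begin{equation}\label{rho}
\rho\ge C_1\Big(R+\sqrt{\eta R|\theta^*|_1/\kappa_\infty}\Big),
\end{equation}
then with probability at least $1-1/p$,
$$|\hat\theta-\theta^*|_q\le C\,\frac{\eta}{\kappa_q}\,\rho\qquad\text{for all }1\le q\le\infty.$$
\end{theorem}

On $\mathcal X_\infty(\kappa)$, the choice $\rho=C_1(R+\sqrt{\eta RL/\kappa})$ gives the second expression in \eqref{psi}. The zero estimator gives the first. If $\kappa_\infty\ge c$, then $\rho=CR$ satisfies \eqref{rho}, because $\eta|\theta^*|_1\le R$. In that case we recover \eqref{l2}, with $R$ in place of $|\theta^*|_2+1$, for all $s\le n/\log p$. Without measurement error and for random designs, sup-norm bounds in such a range of $s$ are proved in \cite{BZ,CLTZ}. The method of \cite{CLTZ} also uses fresh data in successive stages.

Another choice of $\rho$ needs no information on the design.

\begin{cor}\label{cor:up}
Under the assumptions of Theorem \ref{th:up}, let $L\ge\max(R,|\theta^*|_1)$ and replace \eqref{rho} by $\rho=2C_1R^{2/3}L^{1/3}$. Let $\tilde\theta$ be $\hat\theta$ with its coordinates truncated to $[-R,R]$. Then, with probability at least $1-1/p$,
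$$|\tilde\theta-\theta^*|_\infty\le C\,\frac{\eta}{\kappa_\infty}\,R^{2/3}L^{1/3}.$$
\end{cor}

Indeed, if $(\eta/\kappa_\infty)^3\le R/L$ then \eqref{rho} holds. Otherwise the right-hand side exceeds $2R$ as soon as $C\ge2$.

\section{Minimax lower bounds}\label{sec:low}

The main result of the paper is that the second term in \eqref{rho} cannot be avoided by any method.

\begin{theorem}\label{th:low}
Assume (A2). There are $c_0,c>0$, depending only on $\sigma_*$ and $u$, with the following property. If $s\ge4$, $s^3\le\min(p,c_0n/\log p)$, $0<\kappa\le c_0$ and $0<R\le L\le\sqrt sR$, then
$$\inf_{\hat T}\ \sup_{X\in\mathcal X_\infty(\kappa)}\ \sup_{\theta\in B_0(s)\cap B_2(R)\cap B_1(L)}\bP_{X,\theta}\big[|\hat T-\theta|_\infty\ge c\,\psi\big]\ge\frac13,$$
where $\psi$ is given by \eqref{psi} and the infimum is over all estimators.
\end{theorem}

Under these conditions and for $R\ge1$, Theorems \ref{th:up} and \ref{th:low} show that $\psi$ is the minimax rate. It has three regimes:
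$$\psi\asymp\begin{cases}
(\eta/\kappa)R&\text{if }\ \kappa\ge\eta L/R,\\[2pt]
(\eta/\kappa)^{3/2}\sqrt{RL}&\text{if }\ \eta(L/R)^{1/3}\le\kappa\le\eta L/R,\\[2pt]
R&\text{if }\ \kappa\le\eta(L/R)^{1/3}.
\end{cases}$$
At $\kappa=\eta(L/R)^{1/3}$ we have $\psi=(\eta/\kappa)R^{2/3}L^{1/3}$, so Corollary \ref{cor:up} is sharp. For $R=1$, $L=\sqrt s$ and $p\to\infty$, uniformly consistent estimation is possible if and only if $n\kappa^2/(s^{1/3}\log p)\to\infty$.

Corollary \ref{cor:up} uses two norms of $\theta^*$. The next result shows that no single norm $|\theta^*|_r$ with $r>1$ is enough, and that this is not special to the sup-norm.

\begin{theorem}\label{th:r}
Assume (A2), and let $2<q\le\infty$ and $1<r\le2$. There are $\delta=\delta(q,r)>0$ and $s_0=s_0(q,r,\sigma_*,u)$ such that, for $s\ge s_0$, $p\ge s^2$, $n\ge s^6\log^2p$ and $\kappa=s^\delta/\sqrt n$,
$$\inf_{\hat T}\ \sup_{X\in\mathcal X_q(\kappa)}\ \sup_{\theta\in B_0(s)\cap B_r(1)}\bP_{X,\theta}\Big[|\hat T-\theta|_q\ge\frac1{12}\Big]\ge\frac13 .$$
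\end{theorem}

On this class, \eqref{l1} with $|\theta^*|_r$ in place of $|\theta^*|_1$ would give an error $O(s^{-\delta}\sqrt{\log p})$. This tends to zero when $p$ is polynomial in $s$. Hence no estimator satisfies such a bound, even with extra logarithmic factors, and a fortiori the same is true for $r>2$.

Some restriction on $q$ is needed. The proof of Theorem \ref{th:up} shows that the initial estimator already satisfies $|\hat\theta_0-\theta^*|_1\le C\eta R/\kappa_1$. We do not determine the exact minimax rate over $\mathcal X_q(\kappa)$ for finite $q$.

We now describe the construction behind Theorem \ref{th:low}. Its starting point is a known device: a block of covariates at a random location has covariances with the observed variables that are too small to detect. This goes back to \cite{ITV}, and it was used in \cite{CG,JM} to bias a single coefficient by $s\eta^2$. Here the hidden block cannot simply be attached to the target covariate, because a link strong enough to beat \eqref{hope} would lower the sensitivity.

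We therefore connect the two through a chain of blocks whose sizes and variances grow geometrically. The inverse covariance matrix couples only neighbouring levels of the chain, which preserves the sensitivity. Correlation nevertheless passes from one end to the other with only a bounded loss. The intermediate blocks that carry it are uncorrelated with the hidden block at the far end, which keeps them undetectable. The resulting bias is the usual one, $R\eta/\kappa$, multiplied by the ratio of the standard deviations at the two ends. This ratio can be as large as $\sqrt{\eta L/(\kappa R)}$.

\section*{Appendix A. Bounds on stochastic error terms}

Let $E_k=\hat\Psi_k-\Psi$. For $h\in\R^p$ put
$$|h|_X=(h^T\Psi h)^{1/2},\qquad\|h\|=(|h|_2^2+|h|_X^2)^{1/2}.$$
By (A1), the canonical basis vectors satisfy $\|e_j\|\le\sqrt2$, so $\|h\|\le\sqrt2|h|_1$.

\begin{lemma}\label{lem:dev}
Assume (A1)--(A2), $\eta\le1$ and $R\ge\max(1,|\theta^*|_2)$. There is $A=A(\sigma,\sigma_*)\ge1$ such that, for every $k$, each of the following holds with probability at least $1-p^{-6}$.
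\begin{itemize}
\item[(a)] $|M_k(\theta^*)|_\infty\le\eta_kR$.
\item[(b)] For a given $h\in\R^p$, $|E_kh|_\infty\le\eta_k\|h\|$.
\item[(c)] For all $g,h\in\R^p$ simultaneously, $|g^TE_kh|\le\eta_k\big(|g|_1\|h\|+|h|_1\|g\|+\eta|g|_1|h|_1\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $E_k=\frac1n(X^TW_k+W_k^TX)+(\frac1nW_k^TW_k-\sigma_k^2I)$. The Gaussian tail bound and Bernstein's inequality for products of Gaussian variables give, for fixed $g,h$ and $x>0$,
\begin{equation}\label{bern}
\bP\Big[|g^TE_kh|>C2^k\big(\sqrt{x/n}+x/n\big)\|g\|\,\|h\|\Big]\le6e^{-x}.
\end{equation}
Taking $g=e_j$, $x=C\log p$ and a union bound proves (b). The same argument applied to
$$M_k(\theta^*)=\tfrac1nX^T(\xi-W_k\theta^*)+\tfrac1nW_k^T\xi-(\tfrac1nW_k^TW_k-\sigma_k^2I)\theta^*$$
proves (a).

For (c), let $1\le m\le\eta^{-2}$ be an integer. In each coordinate subspace of dimension $\min(m,p)$, take a $1/4$-net of the unit ball of $\|\cdot\|$. The nets can be chosen with at most $(9p)^m$ points in total. Apply \eqref{bern} with $x=Cm\log p$ to all pairs of these points, and sum the failure probabilities over $m$. With probability at least $1-p^{-6}$, for all such $m$ and all $m$-sparse $g,h$,
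\begin{equation}\label{sparse}
|g^TE_kh|\le C2^k\eta\sqrt m\,\|g\|\,\|h\|.
\end{equation}

We pass to general vectors by Maurey's argument \cite{Pisier}. For $g\ne0$, let $\tilde g$ be the mean of $m$ independent vectors equal to $|g|_1{\rm sign}(g_j)e_j$ with probability $|g_j|/|g|_1$. Then $\tilde g$ is $m$-sparse, $\E\tilde g=g$ and $\E\|\tilde g\|^2\le\|g\|^2+2|g|_1^2/m$. Define $\tilde h$ independently in the same way. Averaging \eqref{sparse} yields
$$|g^TE_kh|\le C2^k\eta\big(\sqrt m\|g\|\,\|h\|+|g|_1\|h\|+|h|_1\|g\|+|g|_1|h|_1/\sqrt m\big).$$
Choose $m=\min(\lceil|h|_1^2/\|h\|^2\rceil,\lfloor\eta^{-2}\rfloor)$. Then $\sqrt m\|h\|\le3|h|_1$ and $|h|_1/\sqrt m\le\|h\|+\sqrt2\eta|h|_1$, and (c) follows.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{th:up}}

We begin with two deterministic lemmas.

\begin{lemma}\label{lem:lasso}
Let $\nu,a\ge0$, and suppose that $|g^Tv|\le\nu|g|_1+a|g|_X$ for all $g$. For every $\nu'>0$ there is $h\in\R^p$ with
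$$|v-\Psi h|_\infty\le\nu+\nu',\qquad|h|_X\le a,\qquad|h|_1\le a^2/(4\nu').$$
\end{lemma}

\begin{proof}
The convex function $\frac12|h|_X^2-h^Tv+(\nu+\nu')|h|_1$ is coercive, so it has a minimiser $h$. The optimality conditions give the first bound and the identity $|h|_X^2+(\nu+\nu')|h|_1=h^Tv$. Hence $|h|_X^2+\nu'|h|_1\le a|h|_X$, which gives the other two.
\end{proof}

\begin{lemma}\label{lem:re}
Let $0<\kappa\le1$ and $\tau>0$. If $\kappa|g|_\infty\le|\Psi g|_\infty+\tau|g|_1$ for all $g$, then for all $g$
$$\|g\|\le2|g|_X/\sqrt\kappa+\sqrt{3\tau/\kappa}\,|g|_1 .$$
\end{lemma}

\begin{proof}
Let $\Lambda$ be the minimum of $|g|_X^2+\tau|g|_1^2$ on the Euclidean unit sphere, attained at $g$. Then $g$ minimises $|\cdot|_X^2+\tau|\cdot|_1^2-\Lambda|\cdot|_2^2$ on $\R^p$. The one-sided derivatives in the directions $\pm e_j$ are non-negative, so $|\Psi g-\Lambda g|_\infty\le\tau|g|_1$. Since $1\le|g|_1|g|_\infty$, we also have $\tau|g|_1\le\tau|g|_1^2|g|_\infty\le\Lambda|g|_\infty$. The hypothesis now gives $\kappa\le3\Lambda$. Thus $\kappa|h|_2^2\le3|h|_X^2+3\tau|h|_1^2$ for all $h$, and the lemma follows.
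\end{proof}

We turn to the theorem and write $\kappa=\kappa_\infty$. We use Lemma \ref{lem:dev}(a) for $k=0,1$ and Lemma \ref{lem:dev}(c) for all $k$. For each $k\ge1$ we use Lemma \ref{lem:dev}(b), conditionally on the past, for two vectors that are functions of $(\xi,W_0,\dots,W_{k-1})$. These vectors are set to zero if an earlier event has failed. The total failure probability is at most $(3K+3)p^{-6}\le1/p$, and we argue on the complementary event.

\medskip\noindent{\it Step 1: the initial estimator.}
Let $J$ be the support of $\theta^*$, and put $\Delta_0=\hat\theta_0-\theta^*$ and $L_0=|\Delta_0|_1$. By (a), $\theta^*$ is feasible in \eqref{pilot}. Therefore
$$\Delta_0\in C_J(1),\qquad|\Delta_0|_2\le2R,\qquad L_0\le2|\theta^*|_1,\qquad|\hat\Psi_0\Delta_0|_\infty\le2\eta_0R.$$
If $L_0=0$, then $0$ is feasible in every program \eqref{step} and $\hat\theta=\theta^*$. Assume that $L_0>0$. By (c),
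$$|\Delta_0|_X^2\le2\eta_0RL_0+\eta_0L_0\big(4R+2|\Delta_0|_X+\eta L_0\big).$$
As $\eta L_0\le2\eta\sqrt sR\le2R$, this gives, for a constant $C_0$,
$$|\Delta_0|_X^2\le V:=C_0\eta RL_0,\qquad\text{and so}\qquad\|\Delta_0\|\le CR.$$
Put $c_u=(u-1)/(2u)$. Since $|(\Delta_0)_J|_1\ge L_0/2$,
\begin{equation}\label{cone}
\Delta_0+h\in C_J(u)\quad\text{whenever}\quad|h|_1\le c_uL_0 .
\end{equation}

\medskip\noindent{\it Step 2: an inequality valid outside the cone.}
The vector $v_0=-\Psi\Delta_0$ satisfies $|g^Tv_0|\le\sqrt V|g|_X$ for all $g$. Apply Lemma \ref{lem:lasso} with $\nu=0$ and $\nu'=V/(2c_uL_0)$. We obtain $\bar\Delta$ with
$$|\bar\Delta-\Delta_0|_1\le c_uL_0/2,\qquad|\Psi\bar\Delta|_\infty\le V/(2c_uL_0).$$
In particular $\kappa_1L_0/2\le\kappa_1|\bar\Delta|_1\le C\eta R$, which is the $\ell_1$-bound mentioned in Section \ref{sec:low}.

If $|g|_1=c_uL_0/2$, then $\bar\Delta\pm g\in C_J(u)$ by \eqref{cone}, and hence
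$$2\kappa|g|_\infty\le\kappa|\bar\Delta+g|_\infty+\kappa|\bar\Delta-g|_\infty\le2|\Psi g|_\infty+2|\Psi\bar\Delta|_\infty .$$
By homogeneity, the hypothesis of Lemma \ref{lem:re} holds with $\tau=V/(c_uL_0)^2$. Thus
\begin{equation}\label{re}
\|g\|\le2|g|_X/\sqrt\kappa+\beta|g|_1\quad\text{for all }g\in\R^p,\qquad\beta=\frac{\sqrt{3V/\kappa}}{c_uL_0}.
\end{equation}

Let $\gamma=1/200$ and $\ell_k=8^{1-k}V/(4\nu_1)$. If $C_1$ in \eqref{rho} is large enough, then
$$\max(R,\|\Delta_0\|)\le\rho,\qquad\sqrt{V/\kappa}\le\gamma\rho,\qquad\ell_1\le c_uL_0/2.$$
Noting that $\eta_k\ell_k/\rho_k=V/(4\rho^2)$, we deduce that for all $k\ge1$
\begin{equation}\label{small}
\eta\ell_k\le\eta_k\ell_k\le\gamma\kappa\rho_k\le\gamma\rho_k,\qquad\beta\ell_k\le\gamma\rho_k .
\end{equation}

\medskip\noindent{\it Step 3: the corrections.}
Let $v_k=E_k\hat h_k$ for $k\ge1$. We show by induction on $k=1,\dots,K$ that there is a vector $h_k$, depending only on $(\xi,W_0,\dots,W_{k-1})$, such that
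\begin{equation}\label{ind}
|v_{k-1}-\Psi h_k|_\infty\le10\nu_k,\quad\|h_k\|\le\rho_k,\quad|h_k|_1\le\ell_k,\quad|\hat v_{k-1}-v_{k-1}|_\infty\le12\nu_k .
\end{equation}
For $k=1$, apply Lemma \ref{lem:lasso} to $v_0$ with $\nu=0$ and $\nu'=\nu_1$. This gives the first and third bounds, and \eqref{re} gives $\|h_1\|\le3\gamma\rho$. Moreover $\hat v_0-v_0=M_1(\theta^*)-E_1\Delta_0$, whose sup-norm is at most $2\nu_1$ by (a) and (b).

Suppose that \eqref{ind} holds for $k$. By (b), $|E_kh_k|_\infty\le\nu_k$, so $h_k$ is feasible in \eqref{step}. Hence $|\hat h_k|_1\le\ell_k$, and $g=\hat h_k-h_k$ satisfies $|g|_1\le2\ell_k$, $|g|_2\le2\rho_k$ and $|\hat\Psi_kg|_\infty\le46\nu_k$. By (c) and \eqref{small},
$$|g|_X^2=g^T\hat\Psi_kg-g^TE_kg\le92\gamma\rho_k^2+4\gamma\rho_k(2\rho_k+|g|_X)+4\gamma^2\rho_k^2 .$$
It follows that $|g|_X\le\rho_k$, and so
\begin{equation}\label{hk}
\|\hat h_k\|\le3\rho_k,\qquad|\hat h_k|_1\le\ell_k .
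\end{equation}

Now let $k<K$. By (c), \eqref{re}, \eqref{small} and \eqref{hk}, every $g\in\R^p$ satisfies
$$|g^Tv_k|\le\eta_k\big(3\rho_k|g|_1+\ell_k\|g\|+\eta\ell_k|g|_1\big)\le4\nu_k|g|_1+\frac{2\eta_k\ell_k}{\sqrt\kappa}|g|_X .$$
Let $h_{k+1}$ be given by Lemma \ref{lem:lasso} with $\nu'=\nu_k$. Then $|v_k-\Psi h_{k+1}|_\infty\le5\nu_k=10\nu_{k+1}$. Using \eqref{re} and \eqref{small} again,
$$|h_{k+1}|_1\le\frac{\eta_k\ell_k^2}{\kappa\rho_k}\le\gamma\ell_k\le\ell_{k+1},\qquad\|h_{k+1}\|\le\frac{4\eta_k\ell_k}{\kappa}+\beta\ell_k\le5\gamma\rho_k\le\rho_{k+1}.$$
Finally, $\hat v_k-v_k=-E_{k+1}\hat h_k$ has sup-norm at most $3\eta_{k+1}\rho_k=12\nu_{k+1}$ by (b). This completes the induction.

\medskip\noindent{\it Step 4: conclusion.}
We have $\Psi\hat h_k=\hat\Psi_k\hat h_k-v_k$. By \eqref{step} and \eqref{ind}, this vector is within $35\nu_k$ of $v_{k-1}-v_k$ in sup-norm. As $\Psi\Delta_0=-v_0$, the sum telescopes:
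$$|\Psi(\hat\theta-\theta^*)|_\infty\le|v_K|_\infty+35\sum_{k=1}^K\nu_k .$$
Using (c) with $g=e_j$, together with \eqref{hk} and $|\hat h_K|_1\le\sqrt p\rho_K$, we get $|v_K|_\infty\le6\sqrt p\,\nu_K$. Since $\nu_k=4A\eta\rho2^{-k}$ and $2^K\ge p$, we conclude that $|\Psi(\hat\theta-\theta^*)|_\infty\le C\eta\rho$. Also $\sum_k|\hat h_k|_1\le2\ell_1\le c_uL_0$, so $\hat\theta-\theta^*\in C_J(u)$ by \eqref{cone}. The definition of $\kappa_q$ ends the proof.\qed

\section*{Appendix C. Proofs of Theorem \ref{th:low} and Theorem \ref{th:r}}

\subsection*{Block models}

Both proofs use priors on $(X,\theta)$ of the following kind. Partition $\{2,\dots,p\}$ into {\it visible blocks} and {\it pools}. The pools are numbered from $0$, and pool $i$ has size $P_i$. In pool $i$, draw a {\it hidden block} $S_i$ of prescribed size uniformly at random, independently for different $i$. We always take $|S_0|=1$. For any block $B$, visible or hidden, let $f_B=|B|^{-1/2}\sum_{j\in B}e_j$.

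Let $(U_B)$ be a non-degenerate centred Gaussian vector indexed by the blocks, whose law does not depend on the locations $S=(S_i)$. Let $D$ be the diagonal matrix with $D_{11}=1/2$ and with $D_{jj}=\Var U_B$ if $j$ lies in the visible block $B$ or in the pool of the hidden block $B$. Given $S$, the rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and the parameter is $\theta$, where
$$\Sigma=D+\sum_{B\ne B'}\Cov(U_B,U_{B'})f_Bf_{B'}^T,\qquad\theta=\frac R3\Big(e_1+\sum_B\vartheta_Bf_B\Big)$$
for fixed numbers $\vartheta_B$. For a row $x$, the vector $(f_B^Tx)$ has the law of $(U_B)$, and it is independent of the component of $x$ orthogonal to all $f_B$. We put $U_y=\sum_B\vartheta_BU_B$.

To invert $\Sigma$, suppose that we have as many independent standard normal variables $\zeta=\sum_Bc_{\zeta,B}U_B$ as there are blocks. Setting $w_\zeta=\sum_Bc_{\zeta,B}f_B$, we get
\begin{equation}\label{inv}
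\Sigma^{-1}=D^{-1}\Big(I-\sum_Bf_Bf_B^T\Big)+\sum_\zeta w_\zeta w_\zeta^T .
\end{equation}
The operator norm of $ww^T$ from $\ell_\infty$ to $\ell_q$ is $|w|_q|w|_1$.

By Bernstein's inequality, if $\eta\le1$ then with probability at least $9/10$,
\begin{equation}\label{gram}
|\Psi_{jl}-\Sigma_{jl}|\le C_3\eta\sqrt{\Sigma_{jj}\Sigma_{ll}}\quad\text{for all }j,l,
\end{equation}
where $C_3\ge1$ is an absolute constant.

The detectability of the hidden block $S_i$ is measured by
$$\omega_i^2=\frac1{|S_i|}\Big(\Cov(U_{S_i},U_y)^2+\sum_B\Cov(U_{S_i},U_B)^2\Big),$$
where the sum runs over the visible blocks and over $S_0,\dots,S_{i-1}$.

\begin{lemma}\label{lem:block}
There is $C_*=C_*(\sigma_*)$ with the following property. Suppose that
\begin{equation}\label{chi}
C_*\sum_i|S_i|\,\omega_i^2\le1,\qquad\sum_i\frac{|S_i|^2}{P_i}\big(e^{C_*n\omega_i^2}-1\big)\le\frac1{200}.
\end{equation}
Let $\mathcal X$ and $\Theta$ be invariant under sign changes of columns and of coordinates respectively. If, under the prior, $\theta\in\Theta$ always and $X\in\mathcal X$ with probability at least $9/10$, then
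$$\inf_{\hat T}\sup_{X\in\mathcal X,\ \theta\in\Theta}\bP_{X,\theta}\big[|\hat T-\theta|_\infty\ge R|\vartheta_{S_0}|/6\big]\ge1/3 .$$
\end{lemma}

\begin{proof}
Given $S$, and with $X$ integrated out, the rows of $(3y/R,Z)$ are i.i.d.\ centred Gaussian vectors in $\R^{1+p}$. Call their covariance $\Gamma_S$ and their joint law $Q_S$. Let $\Gamma$ be obtained from $\Gamma_S$ by setting to zero all off-diagonal entries that involve a coordinate in a pool. This matrix does not depend on $S$. Let $Q$ be the corresponding law of $n$ rows.

Let $F_S$ be the matrix whose orthonormal columns are the direction of the response, $e_1$ and the vectors $f_B$. Then
$$\Gamma F_S=F_S\mathbf G,\qquad\Gamma_S-\Gamma=F_S\mathbf AF_S^T,$$
where $\mathbf G$ and $\mathbf A$ do not depend on $S$. The non-zero entries of the symmetric matrix $\mathbf A$ are the covariances that appear in the $\omega_i$.

In $\mathbf G$, the row of each hidden block vanishes off the diagonal, and its diagonal entry is at least $\sigma_*^2$. The remaining part of $\mathbf G$ dominates the covariance of $(x_1,\ x_1+w_1,\ (f_B^Tw)_{B\text{ visible}})$, where $x$ and $w$ are rows of $X$ and $W$. Hence $\mathbf G\succeq c_*I$ for some $c_*=c_*(\sigma_*)>0$. Set $C_*=4/c_*^2$ and $\mathbf B=\mathbf G^{-1/2}\mathbf A\mathbf G^{-1/2}$. Then
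$$\Gamma^{-1/2}\Gamma_S\Gamma^{-1/2}=I+F_S\mathbf BF_S^T,\qquad\|\mathbf B\|_F^2\le2c_*^{-2}\sum_i|S_i|\omega_i^2\le1/2,$$
where $\|\cdot\|_F$ is the Frobenius norm.

Let $S'$ be an independent copy of $S$. The matrix $\mathbf O=F_S^TF_{S'}$ is diagonal, with entries $|S_i\cap S_i'|/|S_i|$ for the hidden blocks and $1$ elsewhere. It therefore commutes with $\mathbf G$. A Gaussian integration, as in \cite{CZ}, gives
$$\int\frac{dQ_S\,dQ_{S'}}{dQ}=\det\big(I-F_S\mathbf BF_S^TF_{S'}\mathbf BF_{S'}^T\big)^{-n/2}=\det\big(I-(\mathbf O^{1/2}\mathbf B\mathbf O^{1/2})^2\big)^{-n/2}.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this is at most
$$\exp\big(nc_*^{-2}\|\mathbf O^{1/2}\mathbf A\mathbf O^{1/2}\|_F^2\big)\le\exp\Big(C_*n\sum_i\omega_i^2|S_i\cap S_i'|\Big).$$
The overlaps $|S_i\cap S_i'|$ are independent and hypergeometric. Comparison with the binomial law \cite[Theorem 4]{Hoef} gives $\E e^{x|S_i\cap S_i'|}\le\exp\{|S_i|^2(e^x-1)/P_i\}$. By \eqref{chi}, the mixture $Q^+=\E\,Q_S$ thus satisfies $\chi^2(Q^+,Q)\le e^{1/200}-1\le1/100$. Its total variation distance to $Q$ is at most $1/20$.

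Define a second prior by changing the signs of the columns of $X$ and of the coordinates of $\theta$ in pool $0$. The law $Q$ is invariant under this change, so the new mixture $Q^-$ is within $1/10$ of $Q^+$ in total variation. The parameters charged by the two priors are at sup-distance at least $R|\vartheta_{S_0}|/3$ from each other. Under the equal mixture of the two priors, any estimator therefore has error at least $R|\vartheta_{S_0}|/6$ with probability at least $9/20$. Discarding the event $X\notin\mathcal X$ leaves at least $7/20>1/3$.
\end{proof}

\subsection*{Proof of Theorem \ref{th:low}}

Let $C_2\ge1$ be the absolute constant in \eqref{prec} below, and let $c_1\in(0,1]$ be a small constant depending on $\sigma_*$. Put
$$t=L/R,\qquad\omega=c_1\eta,\qquad d=4C_2C_3\max(\kappa,\eta),\qquad k_0=\lceil(d/\omega)^2\rceil,\qquad\phi=k_0^{-1/2}.$$
The constant $c_0$ is chosen last. In particular we may assume that $d\le1/2$ and $C_3\eta\le1$. We have $d\phi\le\omega$ and $\phi\ge c\min(1,\eta/\kappa)$, so
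\begin{equation}\label{goal}
\psi\le CR\min\{1,\ \phi+\sqrt t\,\phi^{3/2}\}.
\end{equation}
In Steps 1--3 we assume that $k_0\le t^2/2$.

\medskip\noindent{\it Step 1: the chain.}
Let $k_i=256^ik_0$ and $d_i=16^id$, so that $d_i^2\le\omega^2k_i$. Let $N\ge0$ be the largest integer with
$$k_N\le t^2/2\quad\text{and}\quad4^N\phi\le1 .$$
Take independent standard normal variables $G_0,\dots,G_N$ and $\e_0,\dots,\e_{N+1}$. Set $Y_0=G_0$ and, for $1\le i\le N$,
$$Y_i=Y_{i-1}+2^{-i}(G_i+\e_i),\qquad H_i=\frac{2^{-i}Y_i}{\Var Y_i}-G_i .$$
At the two ends of the chain, set
$$H_0=\phi G_0+\e_0,\qquad H_{N+1}=Y_N+\e_{N+1}.$$
Then $1\le\Var Y_i\le5/3$, and every $H_i$ has variance in $[3/4,3]$. The blocks are as follows.
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Block $B$&Type&$|B|$&$U_B$\\
\hline
$I_i$, $0\le i\le N$&visible&$k_i$&$\sqrt{d_i}\,G_i$\\
$S_0$&hidden&$1$&$\sqrt d\,H_0$\\
$S_i$, $1\le i\le N$&hidden&$k_i$&$\sqrt{d_i}\,H_i$\\
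$S_{N+1}$&hidden&$k_N$&$\sqrt{d_N}\,H_{N+1}$\\
\hline
\end{tabular}
\end{center}
Since $256^N\le k_N\le s/2$, we have $N+2\le\min(s,C\log p)$. The first coordinate and the visible blocks occupy at most $s\le p/2$ coordinates. As $p\ge s^3$, the other coordinates can be divided into $N+2$ pools with $P_i\ge\max\{s,\ p/(C\log p)\}$. The parameter is
$$\theta=\frac R3\big(e_1+f_{S_{N+1}}-\alpha f_{S_0}\big),\qquad\alpha=\frac{4^N\phi}{1+\phi^2}\le1 .$$
It has $k_N+2\le s$ non-zero entries, $|\theta|_2\le R$, and $|\theta|_1\le R(2+t)/3\le L$.

By maximality of $N$, either $4^{N+1}\phi>1$ or $4^{N+1}>(t^2\phi^2/2)^{1/4}$. Also $\alpha\ge\phi/2$. Together with \eqref{goal}, this shows that
\begin{equation}\label{sep}
R\alpha\ge c\,\psi .
\end{equation}

\medskip\noindent{\it Step 2: the hidden blocks cannot be detected.}
Here $U_y=\sqrt{d_N}H_{N+1}-\alpha\sqrt dH_0$. We claim that $\omega_i\le C\omega$ for all $i$, with an absolute constant $C$.

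For $i=0$, we have $\Cov(H_0,H_{N+1})=\phi$, so the choice of $\alpha$ gives $\Cov(H_0,U_y)=0$. The only visible block correlated with $S_0$ is $I_0$. Hence $\omega_0=d\phi\le\omega$.

For $1\le i\le N$, we have $\Cov(H_i,Y_i)=2^{-i}-2^{-i}=0$. Moreover, $H_i$ is independent of $H_{N+1}-Y_i$ and of $G_j$ for $j>i$. Thus $\Cov(H_i,H_{N+1})=0$, and only the term $-\alpha\sqrt dH_0$ of $U_y$ and the blocks of index at most $i$ contribute to $\omega_i$. Therefore
$$k_i\omega_i^2\le Cd_i\sum_{j\le i}d_j\le Cd_i^2\le C\omega^2k_i .$$

For $i=N+1$, we have $\Var U_y\le Cd_N$, and the Cauchy--Schwarz inequality gives $k_N\omega_{N+1}^2\le Cd_N^2\le C\omega^2k_N$. This proves the claim.

Since $\sum_i|S_i|^2\le s^2\le p^{2/3}$, the second sum in \eqref{chi} is at most
$$Cp^{-1/3}(\log p)\big(p^{CC_*c_1^2}-1\big).$$
This tends to zero uniformly in $p\ge2$ as $c_1\to0$, and we fix $c_1$ so that it is at most $1/200$. The first sum in \eqref{chi} is at most $Cs\eta^2$, which is small when $c_0$ is small. So \eqref{chi} holds.

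\medskip\noindent{\it Step 3: the sensitivity.}
We apply \eqref{inv} with $\zeta$ running over the variables $G_i$ and $\e_i$. For $\zeta=G_i$ we have $|w_\zeta|_\infty|w_\zeta|_1=1/d_i\le1/d$. For $\zeta=\e_0=H_0-\phi G_0$ we have $|w_\zeta|_\infty\le1/\sqrt d$ and $|w_\zeta|_1=2/\sqrt d$.

For the other variables, note that $Y_0=G_0$ and, for $1\le i\le N$,
$$Y_i=2^i(\Var Y_i)(H_i+G_i),\qquad\e_i=2^i(Y_i-Y_{i-1})-G_i .$$
Thus $\e_i$ is a combination, with coefficients at most $C4^i$, of at most four of the variables $G_j,H_j$. Their indices are $i-1$ or $i$, and $H_0$ is not among them. Hence
$$|w_{\e_i}|_\infty\,|w_{\e_i}|_1\le\frac{C4^i}{\sqrt{k_id_i}}\cdot C4^i\sqrt{\frac{k_i}{d_i}}\le\frac Cd .$$
The same bound holds for $\e_{N+1}=H_{N+1}-Y_N$, which involves only blocks of size $k_N$ and scale $d_N$. Each coordinate is in the support of at most three vectors $w_\zeta$. The rows of the first term in \eqref{inv} have $\ell_1$-norm at most $3/d$. We conclude that, for an absolute constant $C_2$,
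\begin{equation}\label{prec}
|\Sigma^{-1}g|_\infty\le(C_2/d)\,|g|_\infty\quad\text{for all }g.
\end{equation}

We now pass from $\Sigma$ to $\Psi$ on the event \eqref{gram}. We have $d_N\le\sqrt s\,d$ and $d_N\le\omega\sqrt s$, so $\Sigma_{jj}\le\min(1/2,\,3\sqrt s\,d)$ for $j\ge2$. In particular $\max_j\Psi_{jj}\le1$. Let $\Delta\in C_J(u)$ with $|J|\le s$ and $|\Delta|_\infty=1$, so that $|\Delta|_1\le(1+u)s$. The vector $g=(\Psi-\Sigma)\Delta$ satisfies
$$|g_1|\le Cs\eta,\qquad|g_j|\le C_3\eta+Cs^{3/2}\eta\,d\quad(j\ge2).$$
The first coordinate is decoupled from the others in $\Sigma$, and $\Sigma_{11}=1/2$. By \eqref{prec} and the definition of $d$,
$$|\Sigma^{-1}g|_\infty\le1/4+Cs^{3/2}\eta\le1/2$$
if $c_0$ is small. As $\Delta=\Sigma^{-1}\Psi\Delta-\Sigma^{-1}g$, we obtain $|\Psi\Delta|_\infty\ge d/(2C_2)\ge\kappa$. Thus $X\in\mathcal X_\infty(\kappa)$ with probability at least $9/10$. Lemma \ref{lem:block} and \eqref{sep} prove the theorem when $k_0\le t^2/2$.

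\medskip\noindent{\it Step 4: the case $k_0>t^2/2$.}
Now $t\phi<\sqrt2$, so $\psi\le CR\phi$ by \eqref{goal}. Use the single block $S_0$, with pool $\{2,\dots,p\}$, $\Var U_{S_0}=d$ and $\vartheta_{S_0}=\phi$. The parameter has two non-zero entries and $\ell_1$-norm at most $R$. We have $\omega_0=d\phi\le\omega$, so \eqref{chi} holds as in Step 2. The matrix $\Sigma$ is diagonal and satisfies \eqref{prec}, so the last paragraph of Step 3 applies. Lemma \ref{lem:block} completes the proof.\qed

\subsection*{Proof of Theorem \ref{th:r}}

A chain with one visible block is enough here. Let $R=1$ and $\omega=c_1/\sqrt n$, with $c_1\in(0,1]$ small, and put
$$k=\lfloor s/2\rfloor,\qquad\lambda=s^{2\delta},\qquad m=\big\lceil\lambda^{2/(1/2-1/q)}\big\rceil .$$
Choose $\delta=\delta(q,r)>0$ so small that $\lambda^3\sqrt m\le k^{1-1/r}$ for all large $s$. Then $m\le k$ and $m^{1/q-1/2}\le\lambda^{-2}$. Define
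$$a=\omega\sqrt m,\qquad d=\lambda\omega,\qquad V=\lambda^2a,\qquad b=\omega^2k/V,\qquad\phi=\omega/\sqrt{ad}.$$
These numbers satisfy $\phi\le1$, $\max(a,d)\le V$ and $b\ge dk^{1/r}\ge dk^{1/q}$.

Take a visible block $I_0$ of size $m$. Let pool $0$ consist of one coordinate, and let pool $1$ consist of all the remaining ones, so that $P_1\ge p/2$. Let $|S_1|=k$. With $G,\e_0,\e_1$ independent standard normal, set
$$U_{I_0}=\sqrt a\,G,\qquad U_{S_0}=\sqrt d\,(\phi G+\e_0),\qquad U_{S_1}=\sqrt b\,(G+\e_1),$$
$$\theta=\tfrac13\big(e_1+\sqrt{V/b}\,f_{S_1}-\alpha f_{S_0}\big),\qquad\alpha=1/(1+\phi^2)\in[1/2,1].$$
The $\ell_r$-norm of $\sqrt{V/b}\,f_{S_1}$ is $\lambda^2\sqrt m\,k^{1/r-1}\le1$. Hence $\theta\in B_0(s)\cap B_r(1)$.

Since $\phi\sqrt{Vd}=d$, we have $\Cov(U_{S_0},U_y)=0$, and so $\omega_0=\phi\sqrt{ad}=\omega$. By the Cauchy--Schwarz inequality, $k\omega_1^2\le CbV=C\omega^2k$. As $k^2/P_1\le1$, condition \eqref{chi} holds for a small enough $c_1=c_1(\sigma_*)$.

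We next bound the terms of \eqref{inv}. For $w_G=f_{I_0}/\sqrt a$,
$$|w_G|_q|w_G|_1=m^{1/q}/a\le1/d.$$
For $w_{\e_0}=f_{S_0}/\sqrt d-\phi f_{I_0}/\sqrt a$, we have $|w_{\e_0}|_q\le|w_{\e_0}|_1=2/\sqrt d$. For $w_{\e_1}=f_{S_1}/\sqrt b-f_{I_0}/\sqrt a$, we have $|w_{\e_1}|_1\le2\sqrt{k/b}=2\lambda\sqrt a/\omega$, and hence
$$|w_{\e_1}|_q|w_{\e_1}|_1\le2k^{1/q}/b+2\lambda m^{1/q-1/2}/\omega\le4/d .$$
The first term of \eqref{inv} maps a vector of sup-norm $1$ to a vector with entries at most $1/b$ in pool $1$, and with $\ell_q$-norm at most $2+2m^{1/q}/a\le C/d$ outside that pool. Since $s^{1/q}/b\le C/d$, it follows that
$$|\Delta_J|_q\le(C/d)\,|\Sigma\Delta|_\infty\qquad\text{for all }\Delta\in\R^p\text{ and }|J|\le s.$$
Let $\Delta$ belong to one of the cones in the definition of $\kappa_q$, and let $J$ index its $s$ largest entries in absolute value. Then $\Delta\in C_J(u)$ and $|\Delta_{J^c}|_\infty\le|\Delta_J|_1/s$. By interpolation, $|\Delta_{J^c}|_q\le us^{1/q-1}|\Delta_J|_1\le u|\Delta_J|_q$. Therefore $|\Sigma\Delta|_\infty\ge c\,d\,|\Delta|_q$.

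Finally, $\Sigma_{jj}\le2\omega s$ for $j\ge2$. On the event \eqref{gram}, and for large $s$, we have $\max_j\Psi_{jj}\le1$ and $\Psi_{11}\ge1/4$. Replacing $\Sigma_{11}$ by $\Psi_{11}$ reduces $|\Sigma\Delta|_\infty$ by a factor of at most $2$. Every other entry of $\Psi-\Sigma$ is at most $C\eta\sqrt{\omega s}\le C/(s\sqrt n)$ in absolute value, because $n\ge s^6\log^2p$. As $|\Delta|_1\le(1+u)s|\Delta|_q$, we obtain
$$\kappa_q\ge c\,d-\frac C{\sqrt n}=\frac{c\,c_1s^{2\delta}-C}{\sqrt n}\ge\frac{s^\delta}{\sqrt n}$$
for $s\ge s_0$. Lemma \ref{lem:block}, together with $\alpha\ge1/2$ and $|\cdot|_q\ge|\cdot|_\infty$, proves the theorem.\qed

\end{document}
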